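# On the dependence needed for the generalized Simes inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sarkar's generalization of the Simes inequality to order $k$ is known for MTP$_2$ distributions. We determine the normal covariance matrices for which it holds, for all means, in the form that allows false null hypotheses: the regression of each variable on any $k$ or fewer others must have coefficients with a nonnegative sum. We also find the exact criterion for linear combinations of independent log-concave variables, and deduce that the inequality holds at every order for moving sums.

## 1. Introduction

Consider continuous random variables $X_1,\ldots,X_n$ with order statistics $X_{1:n}\le\cdots\le X_{n:n}$. For $I\subseteq\{1,\ldots,n\}$, put $M_I=\max_{i\in I}X_i$ and $F_I(t)=P\{M_I\le t\}$. Given $1\le k\le n$ and constants $a_k\le\cdots\le a_n$, Sarkar [13, 14] studied the inequality

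$$P\{X_{k:n}\ge a_k,\ldots,X_{n:n}\ge a_n\}\ge1-\binom nk^{-1}\sum_{|I|=k}F_I(a_n),\tag{1.1}$$

where each $F_I(a_r)/\binom rk$ is required to be nondecreasing in $r$. It underlies stepup procedures that control the probability of $k$ or more false rejections.

For $k=1$, this is the inequality of Simes [16]. Sarkar [11] established it for multivariate totally positive of order two (MTP$_2$) distributions, and it holds for every normal vector with nonnegative correlations (Benjamini and Yekutieli [3]). Recent work on other normal vectors, such as Chi et al. [4], Lyu and Wang [10] and Zhang [18], also concerns $k=1$.

For $k\ge2$, Sarkar [13] proved (1.1) under the MTP$_2$ condition, and explained in his Remark 3.1 why the argument does not reach other normal vectors with nonnegative correlations. In [14] he showed that it is enough for the variables outside $I$, given $M_I=t$, to increase stochastically with $t$. He verified this for symmetric MTP$_2$ distributions. We will use the following weaker version, which follows from his by averaging.

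**Condition 1.1.** For each $I$ of size $k$ and each bounded coordinatewise nondecreasing $\phi$, the function $t\mapsto E\{\phi(X_{I^c})\mid M_I\le t\}$ is nondecreasing on $\{t:F_I(t)>0\}$.

We ask what exactly the order $k$ demands of a covariance matrix. To make the question precise, we allow false null hypotheses. Let $R$ be the largest $r\in\{k,\ldots,n\}$ with $X_{r:n}\le a_r$, or $0$ if there is none. When $R>0$, exactly $R$ of the $X_i$ are at most $a_R$, and the corresponding hypotheses are rejected. Let $V$ count the rejections in a set $I_0$ of true null hypotheses.

**Strong form of the generalized Simes inequality.** *For all $a_k\le\cdots\le a_n$ and all $I_0$,*

$$E\left\{\binom Vk\Big/\binom Rk\right\}\le\sum_{I\subseteq I_0,\ |I|=k}\ \max_{k\le r\le n}\frac{F_I(a_r)}{\binom rk},\tag{1.2}$$

*where the ratio on the left is $0$ if $R=0$.*

Taking $I_0=\{1,\ldots,n\}$ gives (1.1). Taking $k=1$ gives the false discovery rate bound of Benjamini and Hochberg [2].

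In Section 2 we show that, for normal vectors with arbitrary means, both (1.2) and Condition 1.1 are equivalent to a sign condition on sums of regression coefficients. The MTP$_2$ condition, in comparison, requires every individual coefficient to be nonnegative. In Section 3 we answer the same question for linear combinations of independent log-concave variables. The inequality then follows at every order for moving sums, for crossed random effects and for normal processes with a convex decreasing correlation function. None of these is MTP$_2$ in general.

The main tool is a coupling of truncated distributions (Lemma 2.2). Its nearest relative is Efron's theorem [7] that independent log-concave variables increase stochastically with their sum; see Saumard and Wellner [15] for dependent pairs. Here, $k$ linear constraints move at once. Khudiakova et al. [9] couple perturbed log-concave distributions so as to bound the length of the displacement, whereas we need to control its direction.

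## 2. Generalized Simes inequality for normal distributions

Subscripts that are sets denote subvectors and submatrices, $\mathbf 1$ is a vector of ones, and inequalities between vectors are coordinatewise.

**Condition 2.1.** $\Sigma_{jJ}\Sigma_{JJ}^{-1}\mathbf 1\ge0$ whenever $1\le|J|\le k$ and $j\notin J$.

**Theorem 2.1.** *Let $\Sigma$ be positive definite and $1\le k<n$. The following are equivalent.*

*(a) $\Sigma$ satisfies Condition 2.1.*

*(b) $N_n(m,\Sigma)$ satisfies Condition 1.1 for every $m$.*

*(c) $N_n(m,\Sigma)$ satisfies the strong form (1.2) for every $m$.*

*In particular, Condition 2.1 implies (1.1).*

The case $k=n$ is omitted because (1.2) is then always an equality. We need three lemmas, one for each implication. The first uses the telescoping argument of [3, 12, 14].

**Lemma 2.1.** *Condition 1.1 implies (1.2).*

*Proof.* For $|I|=k$, let $R_I$ be the value taken by $R$ when $X_i$, $i\in I$, are replaced by $-\infty$. It is a nonincreasing function of $X_{I^c}$ with values in $\{k,\ldots,n\}$. If $M_I\le a_r$, the replacement does not change the number of variables at or below any of $a_r,\ldots,a_n$, so $R=r$ if and only if $R_I=r$. Hence the left side of (1.2) equals

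$$\sum_{I\subseteq I_0,\ |I|=k}\ \sum_{r=k}^n\binom rk^{-1}P\{M_I\le a_r,\ R_I=r\}.\tag{2.1}$$

Fix $I$ with $F_I(a_n)>0$. Let $r_0$ be the least $r$ with $F_I(a_r)>0$, and write $P_r=P\{\cdot\mid M_I\le a_r\}$. Condition 1.1 gives $P_r\{R_I\le r-1\}\ge P_{r-1}\{R_I\le r-1\}$ for $r>r_0$. Therefore

$$\sum_{r=r_0}^nP_r\{R_I=r\}\le P_{r_0}\{R_I\le r_0\}+\sum_{r>r_0}\big[P_r\{R_I\le r\}-P_{r-1}\{R_I\le r-1\}\big]=1.$$

The inner sum in (2.1) is thus at most $\max_rF_I(a_r)/\binom rk$. □

**Lemma 2.2.** *Let $Q$ be a positive definite $d\times d$ matrix and $h\in\mathbb R^d$. Let $f_1,\ldots,f_d$ be bounded log-concave functions on $\mathbb R$, none zero almost everywhere, and let $\mu_t$ have density proportional to*

$$\exp(-x'Qx/2)\prod_{l=1}^df_l(x_l-th_l).$$

*For $J\subseteq\{1,\ldots,d\}$, let $v^J$ minimize $v'Qv$ subject to $v_J=h_J$, and let $K=K(h)$ be the convex hull of the $v^J$. Then, for $s<t$, there are random vectors $Y_s\sim\mu_s$ and $Y_t\sim\mu_t$ such that*

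$$Y_t-Y_s\in(t-s)K\quad\text{almost surely}.$$

*Proof.* We construct velocity fields that approximately transport $\mu_t$ and take values near $K$. They come from a nonlinear diffusion equation, chosen so that the gradient of its solution stays in a cube. The technique is that of invariant regions (Chueh et al. [5]), carried out with implicit time steps, difference quotients and Stampacchia's truncation.

*Step 1: a subset of $K$.* We first show that

$$(Qv)_l(h_l-v_l)\ge0\ \text{ for all }l\quad\Longrightarrow\quad v\in K(h).\tag{2.2}$$

Under the hypothesis, there are $\theta_l\in[0,1]$ with

$$(1-\theta_l)(Qv)_l+\theta_lv_l=\theta_lh_l,\qquad l=1,\ldots,d.$$

Since $\theta_l$ occurs in only one equation, the determinant of this system and the numerators in Cramer's rule are affine in each $\theta_l$. When $\theta$ is the indicator of $J$, the determinant is $\Delta_J=\det Q_{J^cJ^c}>0$ (an empty determinant being $1$), and the solution is $v^J$. With $\pi_J=\prod_{l\in J}\theta_l\prod_{l\notin J}(1-\theta_l)$, we obtain

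$$v=\sum_J\pi_J\Delta_Jv^J\Big/\sum_J\pi_J\Delta_J,$$

which proves (2.2).

*Step 2: a monotone map.* Fix $\delta>0$, and let $K_\delta$ be the union of the sets $K(\tilde h)$ with $|\tilde h-h|_\infty\le\delta$. Each $v^J$ is linear in $h$, so $K_\delta$ lies within distance $c_1\delta$ of $K$, where $c_1$ depends only on $Q$. Choose $L>0$ such that $|Qv|_\infty\le L$ on $K_\delta$, and put $B=[-L,L]^d$.

Let $\chi(r)$ be $r/\delta$ truncated to $[-1,1]$, and let $\Psi$ be a convex function with

$$\partial_l\Psi(v)=(Qv)_l+L\chi(v_l-h_l).$$

Both $\Psi$ and its convex conjugate $\Psi^*$ are strongly convex with Lipschitz gradient. If $c$ is the least eigenvalue of $Q$, the map $T=\nabla\Psi^*=(\nabla\Psi)^{-1}$ satisfies

$$(\eta-\tilde\eta)\cdot\{T(\eta)-T(\tilde\eta)\}\ge c\,|T(\eta)-T(\tilde\eta)|^2.\tag{2.3}$$

In particular, $T$ is $1/c$-Lipschitz. We claim that, for $\eta\in B$ and $v=T(\eta)$,

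$$v\in K_\delta,\qquad\text{and}\qquad\eta_l=\pm L\ \Longrightarrow\ \pm(Qv)_l\ge0,\ \ \pm(v_l-h_l)\ge0.\tag{2.4}$$

If $v_l-h_l\ge\delta$, then $(Qv)_l=\eta_l-L\le0$. If $v_l-h_l\le-\delta$, then $(Qv)_l=\eta_l+L\ge0$. Put $\tilde h_l=h_l$ in these two cases and $\tilde h_l=v_l$ otherwise. By (2.2), $v\in K(\tilde h)\subseteq K_\delta$. If moreover $\eta_l=L$, then

$$(Qv)_l=L\{1-\chi(v_l-h_l)\}\ge0,\qquad L\chi(v_l-h_l)=L-(Qv)_l\ge0.$$

The case $\eta_l=-L$ is symmetric, and (2.4) follows.

*Step 3: an iteration.* Assume for now that $f_l=e^{-W_l}$, where $W_l$ is smooth and convex with bounded first and second derivatives. Fix $t$, absorb the shift $th_l$ into $W_l$, and write $\mu=\mu_t=e^{-U}dx$. Then

$$\nabla^2U=Q+\operatorname{diag}\{W_l''(x_l)\}$$

has norm at most some constant $\Lambda$. The derivative in $t$ of the log-density is the bounded function $g$ obtained by centering $\sum_lh_lW_l'(x_l)$ under $\mu$.

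Fix $0<\tau<c/\Lambda$. Let $H^1(\mu)$ be the Hilbert space of functions that lie in $L^2(\mu)$ together with their weak first derivatives. Starting from $u_0=0$, let $u_j$ minimize

$$\int\left\{\frac{(u-u_{j-1})^2}{2\tau}+\Psi^*(\nabla u)-gu\right\}d\mu$$

over $H^1(\mu)$. The functional is continuous and strongly convex, so the minimizer exists. It satisfies

$$\frac1\tau\int(u_j-u_{j-1})\phi\,d\mu+\int T(\nabla u_j)\cdot\nabla\phi\,d\mu=\int g\phi\,d\mu,\qquad\phi\in H^1(\mu).\tag{2.5}$$

Taking $\phi=1$ shows that every $u_j$ has mean zero.

*Step 4: $\nabla u_j\in B$ almost everywhere.* Suppose that this holds for $j-1$. Write $u=u_j$ and $v=T(\nabla u)$. By (2.5),

$$(u-u_{j-1})/\tau=\operatorname{div}v-v\cdot\nabla U+g$$

weakly, against compactly supported $H^1$ functions. Fix $l$. For a function $f$, put $f^\varepsilon(x)=f(x+\varepsilon e_l)$ and $Df=(f^\varepsilon-f)/\varepsilon$. With $\kappa=D\{W_l'(x_l)\}$, we have $D\nabla U=Qe_l+\kappa e_l$ and $Dg=\kappa h_l$. Hence

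$$(Du-Du_{j-1})/\tau=\operatorname{div}Dv-Dv\cdot\nabla U-\{(Qv^\varepsilon)_l+\kappa(v_l^\varepsilon-h_l)\}.\tag{2.6}$$

Let $b(r)=\operatorname{sign}(r)(|r|-L)_+$, and let $\zeta$ be smooth with compact support. Test (2.6) against $\zeta^2b(Du)e^{-U}$. Since $|Du_{j-1}|\le L$, the left side contributes at least $\tau^{-1}\int\zeta^2b(Du)^2d\mu$. The first two terms on the right contribute

$$-\int_{\{|Du|>L\}}\big\{\zeta^2\,Dv\cdot D\nabla u+2\zeta\,b(Du)\,Dv\cdot\nabla\zeta\big\}\,d\mu\le\frac1c\int|\nabla\zeta|^2b(Du)^2\,d\mu.$$

Here we used $Dv\cdot D\nabla u\ge c|Dv|^2$, from (2.3), and completed the square.

As $\varepsilon\to0$, we have $Du\to\partial_lu$ and $v^\varepsilon\to v$ locally in $L^2$, and $\kappa\to W_l''$ boundedly. Put $\beta_l=b(\partial_lu)$. Passing to the limit and summing over $l$ gives

$$\frac1\tau\int\zeta^2|\beta|^2d\mu\le\frac1c\int|\nabla\zeta|^2|\beta|^2d\mu-\int\zeta^2\sum_l\beta_l\{(Qv)_l+W_l''(x_l)(v_l-h_l)\}\,d\mu.\tag{2.7}$$

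The vector $\nabla u-\beta$ lies in $B$, and its $l$th coordinate is $L\operatorname{sign}(\beta_l)$ whenever $\beta_l\ne0$. By (2.4) and $W_l''\ge0$, the sum in (2.7) would be nonnegative if $v$ were replaced by $\bar v=T(\nabla u-\beta)$. As $|v-\bar v|\le|\beta|/c$, the actual sum is at least

$$\beta'(\nabla^2U)(v-\bar v)\ge-\Lambda|\beta|^2/c.$$

Let $\zeta\to1$ boundedly, with $\sup|\nabla\zeta|\to0$. Since $\beta\in L^2(\mu)$, we get $(1/\tau-\Lambda/c)\int|\beta|^2d\mu\le0$. Thus $\beta=0$, which completes the induction.

*Step 5: the coupling.* Let $\phi$ be smooth and bounded with bounded gradient. Averaging (2.5) over $j\le N$ gives

$$\int g\phi\,d\mu=\frac1N\sum_{j=1}^N\int T(\nabla u_j)\cdot\nabla\phi\,d\mu+\frac1{N\tau}\int u_N\phi\,d\mu.$$

The functions $u_N$ have mean zero and are uniformly Lipschitz, so the last term tends to zero. Also, $T(\nabla u_j)\in K_\delta$ by (2.4). Letting $N\to\infty$ and then $\delta\to0$, we obtain

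$$\frac d{dt}\int\phi\,d\mu_t=\int g\phi\,d\mu\ge\int\min_{v\in K}v\cdot\nabla\phi\,d\mu_t.\tag{2.8}$$

Write the polytope $K$ as $\{v:\Gamma v\ge\gamma\}$. If $\psi$ is smooth, bounded and nondecreasing with bounded gradient, (2.8) shows that

$$\frac d{dt}\int\psi(\Gamma x-t\gamma)\,d\mu_t\ge\int\min_{v\in K}(\Gamma v-\gamma)\cdot\nabla\psi(\Gamma x-t\gamma)\,d\mu_t\ge0.$$

So $\int\psi(\Gamma x-t\gamma)\,d\mu_t$ is nondecreasing in $t$. By mollification, this holds for every bounded continuous nondecreasing $\psi$.

It also holds for general $f_l$. We may take $W_l=-\log f_l$ to be lower semicontinuous, and it is bounded below. The convex $N$-Lipschitz functions $\inf_y\{W_l(y)+N|x-y|\}$ increase to $W_l$, and mollifying them at scale $N^{-2}$ changes them by at most $1/N$. The resulting measures are covered by Step 3, and they converge to $\mu_t$ in total variation by dominated convergence.

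Finally, Strassen's theorem [17] states that two distributions ordered by all bounded continuous nondecreasing functions have a coordinatewise ordered coupling. Since $K$ is bounded, $\Gamma$ is injective. We therefore obtain $Y_s\sim\mu_s$ and $Y_t\sim\mu_t$ with $\Gamma Y_s-s\gamma\le\Gamma Y_t-t\gamma$, which is the assertion. □

**Remark 2.1.** When the $f_l$ are indicators of half-lines, the $v^J$ are the possible velocities of the mode of $\mu_t$. The monotonicity of such constrained optimizers is a classical subject; see Cottle [6]. The lemma says that the whole distribution can be moved with velocities in their convex hull.

**Lemma 2.3.** *Let $\Sigma$ be positive semidefinite and $k<n$. Suppose that $1\le|J|\le k$, $j\notin J$, $\Sigma_{JJ}$ is nonsingular and $\Sigma_{jJ}\Sigma_{JJ}^{-1}\mathbf 1<0$. Then the strong form fails for $N_n(m,\Sigma)$ for some $m$.*

*Proof.* Put $\Omega=\Sigma_{JJ}^{-1}$ and $m_J=\lambda\Sigma_{JJ}\mathbf 1$, with $\lambda$ large. The substitution $x_J=t\mathbf 1-w/\lambda$ shows that $F_J(t)$ equals, up to a factor free of $t$,

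$$\exp\left(\lambda|J|t-\frac{t^2}2\mathbf 1'\Omega\mathbf 1\right)\int_{w\ge0}\exp\left(-\mathbf 1'w+\frac t\lambda w'\Omega\mathbf 1-\frac{w'\Omega w}{2\lambda^2}\right)dw.$$

For $t\in[0,1]$ and large $\lambda$, the integrand is at most $e^{-\mathbf 1'w/2}$. By dominated convergence, uniformly in $t\in[0,1]$, the integral tends to $1$ and

$$E(X_J\mid M_J\le t)=(t-1/\lambda)\mathbf 1+o(1/\lambda).$$

We can thus choose $t=t_\lambda\in(0,1)$ with $F_J(t)=(k+1)F_J(0)$, and then $\lambda t\to|J|^{-1}\log(k+1)$. For large $\lambda$,

$$E(X_j\mid M_J\le t)-E(X_j\mid M_J\le0)=t\,\Sigma_{jJ}\Omega\mathbf 1+o(1/\lambda)<0.$$

Fix such a $\lambda$. The first of these conditional distribution functions of $X_j$ must exceed the second at some point. Choose $m_j$ so that this point is $t$; that is,

$$\Delta=P\{X_j\le t\mid M_J\le t\}-P\{X_j\le t\mid M_J\le0\}>0.$$

Take $I_0=I$, where $|I|=k$, $J\subseteq I$ and $j\notin I$. Take $a_k=0$ and $a_{k+1}=\cdots=a_n=t$. Let $m_i\to-\infty$ on $I\setminus J$ and $m_i\to\infty$ outside $I\cup\{j\}$. With probability tending to one, $M_I=M_J$ and $R_I=k+1\{X_j\le t\}$. The right side of (1.2) tends to $F_J(0)$. By (2.1), the left side tends to

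$$P\{M_J\le0,\ X_j>t\}+\frac{P\{M_J\le t,\ X_j\le t\}}{k+1}=(1+\Delta)F_J(0).$$

So (1.2) fails for some finite $m$. □

*Proof of Theorem 2.1.* Lemma 2.1 gives (b) ⇒ (c), and Lemma 2.3 gives (c) ⇒ (a).

Assume (a) and fix $I$ of size $k$. Apply Lemma 2.2 with $Q=\Sigma_{II}^{-1}$, $h=\mathbf 1$ and $f_i(x)=1\{x+m_i\le0\}$. Then $\mu_t$ is the distribution of $X_I-m_I$ given $M_I\le t$. Also, $v^\emptyset=0$ and $v^J=\Sigma_{IJ}\Sigma_{JJ}^{-1}\mathbf 1$ for nonempty $J\subseteq I$. Write

$$X_{I^c}=m_{I^c}+G(X_I-m_I)+Z,\qquad G=\Sigma_{I^cI}\Sigma_{II}^{-1},$$

where $Z$ is independent of $X_I$. By (a), $Gv^J=\Sigma_{I^cJ}\Sigma_{JJ}^{-1}\mathbf 1\ge0$, so the coupled vectors satisfy $GY_s\le GY_t$. Adding the same independent $Z$ to both proves (b). □

**Remark 2.2.** For $k=1$, Condition 2.1 says that the covariances are nonnegative. With equal variances it adds nothing at $k=2$, since the relevant sum is $(\rho_{13}+\rho_{23})/(1+\rho_{12})$. It does add something at $k=3$. Let $X_1,X_2,X_3,Z$ be independent standard normal variables and put

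$$X_4=(X_1+X_2+X_3+\delta Z)/\sqrt{3+\delta^2},\qquad0<\delta<1.$$

The regression of $X_3$ on $X_1,X_2,X_4$ has coefficient sum $(\sqrt{3+\delta^2}-2)/(1+\delta^2)<0$.

An MTP$_2$ normal vector has MTP$_2$ marginals [8], hence nonnegative regression coefficients, and so satisfies Condition 2.1 for every $k$.

**Remark 2.3.** The theorem would be false with conditioning on $M_I=t$, as in [14]. Let $X_1\sim N(1,1)$ and $X_2\sim N(0,1)$ be independent, and let $X_3$ be $X_2$ plus an independent standard normal variable. This vector is MTP$_2$. With $\varphi$ and $\Phi$ the standard normal density and cdf,

$$E\{X_3\mid\max(X_1,X_2)=t\}=\frac{\varphi(t)\{t\Phi(t-1)-\varphi(t-1)\}}{\varphi(t)\Phi(t-1)+\varphi(t-1)\Phi(t)}.$$

This is positive for large $t$ and tends to zero, so it is not nondecreasing.

## 3. Generalized Simes inequality for sums of log-concave variables

Statistics are often dependent because they share observations. We now consider

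$$X=m+A\xi,\tag{3.1}$$

where $A$ is an $n\times p$ matrix with no zero row and $\xi_1,\ldots,\xi_p$ are independent with log-concave densities. The densities may all be different.

Let $J$ be a set of rows and $C$ a set of columns such that $A_{JC}$ is square and nonsingular. Denote by $z^{J,C}$ the vector equal to $A_{JC}^{-1}\mathbf 1$ on $C$ and to zero elsewhere. The empty pair gives the zero vector.

**Condition 3.1.** $Az^{J,C}\ge0$ for all such pairs with $|J|\le k$.

**Theorem 3.1.** *For $1\le k<n$, the following are equivalent.*

*(a) $A$ satisfies Condition 3.1.*

*(b) Model (3.1) satisfies Condition 1.1 for every $m$ and all log-concave densities.*

*(c) Model (3.1) satisfies the strong form (1.2) for every $m$ and all log-concave densities.*

We will use Jacobi's formula for least squares (see Ben-Tal and Teboulle [1]). It says that the least squares solution of a system of full column rank is a weighted average of the solutions of its nonsingular square subsystems, with weights proportional to their squared determinants.

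*Proof of Theorem 3.1.* Assume (a), and fix $I$ of size $k$ and $\varepsilon>0$. Apply Lemma 2.2 on $\mathbb R^p\times\mathbb R^I$ to the positive definite form

$$\varepsilon|z|^2+\varepsilon^{-1}|x-(Az)_I|^2.$$

For the coordinate $z_e$, use the density $f_e$ of $\xi_e$ and the shift $h_e=0$. For the coordinate $x_i$, use the function $1\{x_i+m_i\le0\}$ and the shift $h_i=1$. The $z$-marginal $\nu_t^\varepsilon$ of $\mu_t$ has density proportional to

$$e^{-\varepsilon|z|^2/2}\prod_{e=1}^pf_e(z_e)\prod_{i\in I}\Phi\left(\frac{t-m_i-(Az)_i}{\sqrt\varepsilon}\right).\tag{3.2}$$

Each generator of $K$ minimizes the form subject to $x_J=\mathbf 1$ for some $J\subseteq I$, and to $z=0$ outside some set $C$. Its part $z_C$ is therefore the least squares solution of

$$A_{JC}z_C=\mathbf 1,\qquad\varepsilon z_C=0.$$

The nonsingular square subsystems have solutions $z^{\tilde J,\tilde C}$ with $\tilde J\subseteq J$ and $\tilde C\subseteq C$. Jacobi's formula and (a) give $Az\ge0$ for each generator, and hence throughout $K$.

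By Lemma 2.2, $Az$ is stochastically nondecreasing in $t$ under $\nu_t^\varepsilon$. If $F_I(t)>0$, dominated convergence in (3.2) shows that, as $\varepsilon\to0$, $\nu_t^\varepsilon$ tends in total variation to the distribution of $\xi$ given $M_I\le t$. This proves (b), and (b) implies (c) by Lemma 2.1.

If (a) fails, then $A_{jC}A_{JC}^{-1}\mathbf 1<0$ for some pair with $|J|\le k$ and some $j\notin J$. Take the $\xi_e$ to be normal, with variance $1$ on $C$ and $\varepsilon$ elsewhere. As $\varepsilon\to0$, the covariance matrix of $X$ satisfies

$$\Sigma_{jJ}\Sigma_{JJ}^{-1}\mathbf 1\to A_{jC}A_{JC}'(A_{JC}A_{JC}')^{-1}\mathbf 1=A_{jC}A_{JC}^{-1}\mathbf 1<0.$$

Lemma 2.3 then shows that (c) fails. □

For two common patterns of sharing, Condition 3.1 holds at all orders.

**Lemma 3.1.** *A matrix of zeros and ones satisfies Condition 3.1 for every $k$ in each of the following cases.*

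*(a) The rows can be placed around a circle so that the ones in each column are consecutive.*

*(b) Apart from columns containing a single one, each row has at most two ones.*

*Proof.* Let $z=z^{J,C}$ with $J$ nonempty.

(a) Number the rows modulo $n$, and let gap $i$ lie between rows $i$ and $i+1$. Represent a column in $C$ with ones in rows $a,\ldots,b$ by an arc from gap $a-1$ to gap $b$. A column of ones is a loop. Regard a vector $y$ supported on $C$ as a flow on these arcs. Then $(Ay)_{i+1}-(Ay)_i$ is its net outflow at gap $i$.

The rows in $J$ divide the gaps into $|J|$ blocks. Merge each block into one vertex. In the resulting multigraph, $y$ is a circulation exactly when $(Ay)_i$ is the same for all $i\in J$. Thus $z$ is a nonzero circulation, and so the multigraph contains a simple undirected cycle, possibly a loop.

Let $y$ be the unit circulation around that cycle, with entries $0,\pm1$. Then $(Ay)_J=w\mathbf 1$ for an integer $w$. Nonsingularity of $A_{JC}$ gives $y=wz$, so $w\ne0$.

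Take $j\notin J$, and let $i$ be the last row of $J$ before $j$ on the circle. Then $(Ay)_j-w$ is the net outflow from gaps $i,\ldots,j-1$, which lie in one block. The cycle has either no arc ends in that block or exactly two, contributing $+1$ and $-1$. Hence $|(Ay)_j-w|\le1$, and $(Az)_j\ge1-1/|w|\ge0$.

(b) Suppose that a column $e\in C$ has its only one in row $i$. Nonsingularity forces $i\in J$, so $(Az)_i=1$. Deleting $i$ from $J$ and $e$ from $C$ preserves nonsingularity and leaves $(Az)_j$ unchanged for $j\ne i$. By induction, we may assume that $C$ has no such column.

Every equation defining $z_C$ then reads $z_e=1$ or $z_e+z_{e'}=1$. Truncating the entries of $z$ to $[0,1]$ preserves these equations. Uniqueness gives $z\ge0$, and so $Az\ge0$. □

**Proposition 3.1.** *Inequalities (1.1) and (1.2) hold at every order and for all location parameters in the following models.*

*(i) Moving sums $X_i=m_i+\xi_{l_i}+\cdots+\xi_{r_i}$ of independent variables with log-concave densities, where $l_i\le r_i$ and both endpoints are nondecreasing in $i$.*

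*(ii) Crossed random effects $X_{ij}=m_{ij}+\alpha_i+\beta_j+\epsilon_{ij}$, where all random terms are independent with log-concave densities.*

*(iii) Normal vectors with covariances $\rho(|s_i-s_j|)$, where $s_i\in\mathbb R$ and $\rho$ is nonnegative, nonincreasing and convex on $[0,\infty)$, with $\rho(0)>0$.*

*Proof.* Parts (i) and (ii) follow from Theorem 3.1 and the two parts of Lemma 3.1.

For (iii), assume $s_1\le\cdots\le s_n$. Put $\sigma_{ab}=\rho(s_b-s_a)$ for $1\le a\le b\le n$, and $\sigma_{ab}=0$ if $a=0$ or $b=n+1$. The assumptions on $\rho$ give

$$w_{ab}=\sigma_{ab}-\sigma_{a-1,b}-\sigma_{a,b+1}+\sigma_{a-1,b+1}\ge0,\qquad1\le a\le b\le n.$$

Telescoping gives $\sigma_{ij}=\sum_{a\le i,\,b\ge j}w_{ab}$ for $i\le j$. We may therefore write $X_i=m_i+\sum_{a\le i\le b}\xi_{ab}$ with independent $\xi_{ab}\sim N(0,w_{ab})$, omitting terms of zero variance. Each term enters consecutive statistics, so Lemma 3.1(a) applies. □

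Even the simplest moving sums are outside the MTP$_2$ class. If $X_i=\xi_i+\xi_{i+1}$ with standard normal $\xi_i$, the regression of $X_3$ on $X_1,X_2$ has coefficients $-1/3$ and $2/3$.

**Remark 3.1.** Part (i) does not extend, in the strong form, to square windows moving in the plane. Take a window of side at least two, and let $C$ consist of three of its corners. For each of these corners, there is a diagonally shifted window meeting $C$ only at that corner. Let $J$ consist of the original window and two of the shifted ones. Then $z^{J,C}$ has nonzero entries $1,1,-1$, and its sum over the third shifted window is $-1$. Condition 3.1 thus fails at $k=3$.

## 4. Concluding remarks

Both families of models are closed under $X\mapsto-X$, with the same $\Sigma$ or $A$. Conditions 2.1 and 3.1 therefore also give the upper-tail version of (1.1), Theorem 2.1* of [14], for which a separate dependence condition was imposed there.

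Sarkar's generalized Hochberg procedure [13] extends to all of these models by his argument. Suppose that $n_0=|I_0|\ge k$, that the null statistics satisfy the strong form, and that $F_I(a_r)\le\alpha/\binom{n+k-r}k$ for all $r$ and all $I\subseteq I_0$ of size $k$. If $V=i\ge k$, the $i$th smallest null statistic is at most $a_{n-n_0+i}$. Hence

$$P\{V\ge k\}\le\alpha\binom{n_0}k\Big/\min_{k\le i\le n_0}\binom ik\binom{n_0+k-i}k=\alpha,$$

because the product in the denominator is log-concave in $i$ and so is smallest at the endpoints.

The necessity statements in Theorems 2.1 and 3.1 concern Condition 1.1 and the strong form, required for all location vectors. We do not claim necessity for (1.1) alone, where an excess from one set $I$ in (2.1) may be offset by slack from the others.
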